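# Wiener's Test and the Accuracy of the Catching-up Algorithm in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1a. *The Question*

Consider a real Hilbert space $H$, with scalar product $(\cdot\,|\,\cdot)$, and nonempty closed convex subsets $C(t)$ of $H$, $0\le t\le 1$. We assume throughout that the *retraction speed* of $C$ is at most one:

$$\operatorname{dist}(x,C(t))\le t-s\qquad\text{whenever } s\le t,\ x\in C(s).\tag{1.1}$$

This holds in particular if $C$ is 1-Lipschitz for the Hausdorff distance. By a theorem of Moreau [8, Propositions 2c and 3c], each $a\in C(0)$ is the initial value of a unique absolutely continuous *solution of the sweeping process*. This is a function $u$ with $u(t)\in C(t)$ for all $t$ and, for almost every $t$,

$$(\dot u(t)\,|\,y-u(t))\ge 0\qquad\text{for all } y\in C(t).\tag{1.2}$$

It satisfies $|\dot u|\le1$.

The *catching-up algorithm* with $n$ equal steps puts $u_n(0)=a$ and

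$$u_n(t)=\operatorname{proj}\big(u_n(t-1/n),\,C(t)\big),\qquad t=1/n,\ 2/n,\dots,1.$$

The multiples of $1/n$ will be called *nodes*, and the intervals between them *cells*. We make $u_n$ affine on each cell, so that $|\dot u_n|\le 1$. Moreau's error estimate [8, Proposition 2h] gives

$$|u_n(t)-u(t)|\le 2n^{-1/2}\qquad\text{at every node}.\tag{1.3}$$

Consequently $\dot u_n$ tends to $\dot u$ weakly in $L^2$. The existence proof in [8, Sect. 3b] uses this weak convergence together with Mazur's lemma. For a given $C$ and $a$, one may hope for three improvements:

$$n^{1/2}\|u_n-u\|_\infty\to0,\qquad \|\dot u_n-\dot u\|_2\to0,\qquad \operatorname{var}(u_n)\to\operatorname{var}(u).\tag{1.4}$$

*We determine, for $H$ of infinite dimension, the sets of integers $n$ along which these can fail.* The answer is the same for all three. They are the sets which, placed on a coordinate axis of $\mathbf Z^3$, are almost surely visited only finitely often by the simple random walk. For example, failure may persist along all powers of 2, or along all squares, but not along all primes.

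The order $1/2$ has been recovered in several other settings: by Colombo and Goncharov [3] without convexity, by Bastien and Schatzman [1] for perturbed maximal monotone operators, and by Bernicot and Venel [2] for linearized constraints. Approximate projections are treated in [4]. For the subdifferential of a function independent of time, the implicit scheme has order one [9, 10]. These upper bounds leave open how the error of *one* moving set behaves as $n$ varies, and an example built separately for each $n$ cannot decide this. We know of no earlier publication relating the question to capacity.

### 1b. *Thin Sets of Integers*

For nonnegative weights $\mu=(\mu_n)$ on a finite set $B$ of integers, put

$$\mathcal E(\mu)=\sum_{n,m\in B}\frac{\mu_n\mu_m}{1+|n-m|},\qquad \operatorname{cap}B=\max_{\sum\mu_n=1}\frac1{\mathcal E(\mu)},$$

with $\operatorname{cap}\emptyset=0$. Equivalently, $\operatorname{cap}B$ is the maximum of $2\sum\mu_n-\mathcal E(\mu)$ over all $\mu\ge0$. Since the kernel is positive, this shows that capacity is increasing and subadditive. The diagonal terms of $\mathcal E$ give $\operatorname{cap}B\le\#B$.

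The *octave* $O_k$ is the set of integers in $[2^k,2^{k+1}[$.

DEFINITION. *A set $S$ of positive integers is thin if*

$$\sum_{k\ge0}2^{-k}\operatorname{cap}(S\cap O_k)<\infty.\tag{1.5}$$

Every set with $\sum_{n\in S}1/n<\infty$ is thin. Much larger thin sets exist, because

$$\frac1{2(k+1)}\le 2^{-k}\operatorname{cap}O_k\le\frac2{k+1}.\tag{1.6}$$

The first inequality follows by taking equal weights. For the second, let $\sum\mu_n=1$. For each $j=0,\dots,k$, cut $O_k$ into intervals $Q$ of $2^j$ integers. The Cauchy–Schwarz inequality gives $2^{-j}\sum_Q\mu(Q)^2\ge2^{-k}$. Since $n$ and $m$ can share an interval only if $2^j\ge1+|n-m|$, summing over $j$ yields $2\mathcal E(\mu)\ge(k+1)2^{-k}$.

A union of octaves is therefore thin exactly when the sum of the corresponding numbers $1/(k+1)$ is finite. Thus the set of all positive integers is not thin, although a thin set may have upper density one.

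The Green function of the simple random walk in $\mathbf Z^3$ is comparable to $1/(1+|x|)$. Hence (1.5) is *Wiener's test*, in the form given by Itô and McKean [5], for the transience of $S\times\{0\}\times\{0\}$. McKean [6] proved that the series diverges for the primes. Our proofs do not use the probabilistic interpretation.

### 1c. *Results of Part 2*

Part 2 applies to every Hilbert space and every $C$ satisfying (1.1). Proposition 2d states that the three assertions (1.4) hold as $n\to\infty$ outside a thin set, which depends on $C$ and $a$. Proposition 2e adds that, with an absolute constant $K$,

$$\|u_n-u\|_\infty\le K n^{-1/2}(\log\log n)^{-1/18}\qquad\text{for infinitely many } n.\tag{1.7}$$

The reason is that an error of size $n^{-1/2}$ requires a resonance between $\dot u$ and the nodes. Capacity measures how much of the $L^2$ norm of $\dot u$ is needed to resonate with many meshes at once. The duality argument which shows this is modelled on the large sieve [7].

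### 1d. *Results of Part 3*

In Part 3, $H$ has infinite dimension. For each infinite thin set $S$ we construct a moving compact convex set, 1-Lipschitz for the Hausdorff distance, for which each assertion of (1.4) fails along every subsequence of $S$. The resulting criterion is Proposition 3e.

For each $\gamma>1/2$, the same construction gives a moving set of this kind and a constant $c>0$ with

$$\|u_n-u\|_\infty\ge c\,n^{-1/2}(\log\log n)^{-\gamma}\qquad\text{for all large } n.\tag{1.8}$$

So (1.3) can always be improved along a subsequence by some power of $\log\log n$. In infinite dimension no more than such a power can be guaranteed, even if the subsequence is chosen with full knowledge of $C$. We determine neither the best exponent between (1.7) and (1.8) nor the exceptional sets in a fixed finite dimension.

## 2. THE EXCEPTIONAL MESHES FORM A THIN SET

### 2a. *Scalar Product of Two Errors*

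The letter $K$ denotes absolute constants, which may change from line to line. In this part $N=2^k$. Let $\bar u_n$ be the function which equals $u$ at the nodes and is affine on the cells, and put $w_n=u_n-\bar u_n$. Then

$$w_n(0)=0,\qquad |w_n|\le2n^{-1/2},\qquad|\dot w_n|\le2,\qquad|\bar u_n-u|\le1/n.\tag{2.1}$$

PROPOSITION 2a. *For $n,m\in O_k$, $\tau\in[0,1]$ and $l\in\mathbf Z$,*

$$\Big|\int_0^\tau(w_n|w_m)\,e^{2\pi ilt}\,dt\Big|\le\frac K{N(1+|l|)}.\tag{2.2}$$

*Proof.* The function $(w_n|w_m)$ is bounded by $4/N$. By integration by parts, it suffices to bound its variation by $K/N$.

Write $u_\infty=u$ and, for $\alpha,\beta\in\{n,m,\infty\}$,

$$g_{\alpha\beta}=(\dot u_\alpha\,|\,u_\alpha-u_\beta).$$

Let $t^+$ be the node of $u_\alpha$ following $t$, and $t^-$ the node of $u_\beta$ preceding $t$. When the index is $\infty$, take $t$ itself. By (1.2), or by the characterization of projections, we have for almost every $t$

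$$(\dot u_\alpha(t)\,|\,u_\alpha(t^+)-u_\beta(t))\le\operatorname{dist}(u_\beta(t),C(t^+)).$$

As $u_\beta(t^-)\in C(t^-)$, the distance is at most $(t-t^-)+(t^+-t^-)\le3/N$. Hence $g_{\alpha\beta}\le4/N$. On the other hand,

$$\int_0^1(g_{\alpha\beta}+g_{\beta\alpha})\,dt=\tfrac12|u_\alpha(1)-u_\beta(1)|^2\ge0.$$

Thus $\int g_{\alpha\beta}\ge-4/N$, and therefore $\|g_{\alpha\beta}\|_1\le12/N$.

Now $(\dot u_\alpha|u_m-u)=g_{\alpha\infty}-g_{\alpha m}$, so (2.1) gives $\|(\dot u_\alpha|w_m)\|_1\le25/N$. On a cell of length $1/n$, the derivative of $\bar u_n$ is the mean of $\dot u$, and $w_m$ varies by at most $2/N$. It follows that

$$\|(\dot{\bar u}_n|w_m)\|_1\le\|(\dot u|w_m)\|_1+2/N\le27/N.$$

So $\|(\dot w_n|w_m)\|_1\le52/N$. Exchanging $n$ and $m$ completes the proof.

### 2b. *Energy Inequality*

Define

$$D_n=\max_\tau\Big(n|w_n(\tau)|^2+\int_0^\tau|\dot w_n|^2dt\Big),$$

where $\tau$ ranges over the nodes, and let $\tau_n$ attain the maximum. Put

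$$a_{n,j}=\int_0^{\tau_n}(w_n|\dot u)\,e^{-2\pi ijnt}\,dt.$$

Fourier coefficients on $[0,1]$ are taken in the complexification of $H$. We write

$$\sigma(x,y)=\sum_{x\le|l|\le y}|\widehat{\dot u}(l)|^2.$$

The sum over all $l$ is at most 1.

PROPOSITION 2b. *For $n\in O_k$ and every integer $J\ge4$,*

$$D_n\le24J^{-1/2}+4n\sum_{j=1}^J|a_{n,j}|+\rho_k,\tag{2.3}$$

*where*

$$\rho_k=4\,\sigma(N^{1/4},N^3)^{1/2}+KN^{-1/8}.\tag{2.4}$$

*Proof.* Write $w=w_n$ and $f=(w|\dot u)$, and let $\{\cdot\}$ denote the fractional part. Consider a cell $[t^-,t^+]$. Since $u(t^+)\in C(t^+)$, we have $(w(t^+)\,|\,u_n(t^+)-u_n(t^-))\le0$. Hence

$$|w(t^+)|^2-|w(t^-)|^2+|w(t^+)-w(t^-)|^2\le-2\int_{t^-}^{t^+}(w(t^+)|\dot u)\,dt.$$

Inside the cell, $w(t^+)=w(t)+n^{-1}(1-\{nt\})\dot w(t)$. Multiplying by $n$ and adding the cells up to $\tau_n$, we obtain

$$D_n\le-2n\int_0^{\tau_n}f\,dt-2\int_0^1(Q|\dot u)\,dt,\qquad Q=(1-\{nt\})\,\dot w\,\mathbf 1_{[0,\tau_n]}.\tag{2.5}$$

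*The second integral.* One has $|Q|\le2$. The primitive $\int_0^tQ$ equals $w(t)/2$ at the nodes up to $\tau_n$, so it is bounded by $KN^{-1/2}$. The variation of $Q$ is at most $KN$. These two facts give

$$|\widehat Q(l)|\le K(1+|l|)N^{-1/2},\qquad|\widehat Q(l)|\le KN/|l|\quad(l\neq0).$$

The sum of $|\widehat Q(l)|^2$ over $|l|<N^{1/4}$ and over $|l|>N^3$ is therefore at most $KN^{-1/4}$. By Parseval's formula, the last term of (2.5) is at most $\rho_k$.

*The first integral.* Put $\theta=t-t^-=\{nt\}/n$. By (1.1) and (1.2),

$$(\dot u(t)\,|\,u_n(t^-)-u(t))\ge-\theta.$$

The vector $w(t)$ differs from $u_n(t^-)-u(t)$ by at most $3\theta$. Thus, almost everywhere,

$$f(t)\ge-4\{nt\}/n.\tag{2.6}$$

Let $\epsilon=J^{-1/2}$ and consider the translated Fejér kernel

$$\varphi(s)=\frac1J\Big(\frac{\sin\pi J(s-\epsilon)}{\sin\pi(s-\epsilon)}\Big)^2.$$

It is a nonnegative trigonometric polynomial of degree less than $J$, with mean 1 and coefficients of modulus at most 1. Splitting the following integral at $2\epsilon$ gives

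$$\int_0^1s\,\varphi(s)\,ds\le2\epsilon+2\int_\epsilon^{1/2}\frac{ds}{4Js^2}\le3J^{-1/2}.$$

By (2.6), $-2n\int_0^{\tau_n}f(t)\varphi(nt)\,dt\le24J^{-1/2}$. Since $f$ is real, we also have

$$2n\int_0^{\tau_n}f(t)(\varphi(nt)-1)\,dt\le4n\sum_{j=1}^J|a_{n,j}|.$$

Adding these two inequalities and using (2.5) proves (2.3).

### 2c. *Capacity Estimate*

PROPOSITION 2c. *There is an absolute constant $K_0$ with the following property. Let $0<d\le1$ and $\Lambda=K_0d^{-6}$. If $N\ge\Lambda$ and $\rho_k\le d/4$, then*

$$N^{-1}\operatorname{cap}\{n\in O_k:D_n\ge d\}\le Kd^{-8}\,\sigma(N/\Lambda,N\Lambda).\tag{2.7}$$

We first show that only frequencies comparable to $N$ matter in $a_{n,j}$.

LEMMA. *Let $4J\le\Lambda\le N$, and let $v$ be the part of the Fourier series of $\dot u$ with $N/\Lambda\le|l|\le N\Lambda$. For $n\in O_k$ and $1\le j\le J$, replacing $\dot u$ by $v$ in the integral defining $a_{n,j}$ changes it by at most $K\Lambda^{-1/2}N^{-1}$.*

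*Proof.* Put $F_n=w_n\mathbf 1_{[0,\tau_n]}$ and $G_n=\dot w_n\mathbf 1_{[0,\tau_n]}$. By Parseval's formula it suffices to prove

$$\sum|\widehat F_n(l+jn)|^2\le K\Lambda^{-1}N^{-2},\tag{2.8}$$

the sum being over the discarded frequencies $l$. We have $\|G_n\|_2\le2$, and integration by parts gives

$$2\pi|l|\,|\widehat F_n(l)|\le|\widehat G_n(l)|+2N^{-1/2}.\tag{2.9}$$

If $|l|>N\Lambda$, then $|l+jn|\ge|l|/2$. By (2.9), these terms contribute at most $K(N\Lambda)^{-2}+KN^{-1}(N\Lambda)^{-1}$.

If $|l|<N/\Lambda$, then $|l+jn|\ge N/2$. Because $G_n$ is constant on each cell, the sequence $l\,\widehat G_n(l)$ has period $n$. Hence

$$|\widehat G_n(l+jn)|\le2\Lambda^{-1}|\widehat G_n(l)|.$$

There are at most $3N/\Lambda$ such values of $l$, so by (2.9) they contribute at most $KN^{-2}(\Lambda^{-2}+\Lambda^{-1})$. This proves (2.8).

*Proof of the Proposition.* Take $J=\lceil(96/d)^2\rceil$. By (2.3), every $n\in O_k$ with $D_n\ge d$ belongs to one of the sets

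$$B_j=\{n\in O_k:|a_{n,j}|\ge d/(16JN)\},\qquad1\le j\le J.$$

Choose $K_0$ so large that $\Lambda\ge4J$ and the error in the lemma is at most $d/(32JN)$. This choice is independent of $d$.

Let $\mu$ be nonnegative weights of sum 1 on a nonempty $B_j$. For suitable complex numbers $\theta_n$ of modulus 1, the function

$$\Phi(t)=\sum_{n\in B_j}\mu_n\theta_nF_n(t)\,e^{-2\pi ijnt}$$

has Hermitian product at least $d/(32JN)$ with $v$. Expanding its squared norm and applying (2.2), with $\tau=\min(\tau_n,\tau_m)$ and $l=j(m-n)$, gives $\|\Phi\|_2^2\le K\mathcal E(\mu)/N$. Therefore

$$\Big(\frac d{32JN}\Big)^2\le\frac KN\,\mathcal E(\mu)\,\sigma(N/\Lambda,N\Lambda).$$

It follows that $N^{-1}\operatorname{cap}B_j\le KJ^2d^{-2}\sigma(N/\Lambda,N\Lambda)$. Summing over $j$ gives (2.7).

### 2d. *Convergence Outside a Thin Set*

PROPOSITION 2d. *For every $C$ satisfying (1.1) and every $a\in C(0)$, there is a thin set $S_0$ such that the three assertions (1.4) hold as $n\to\infty$, $n\notin S_0$.*

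*Proof.* Fix $d\in\,]0,1]$. Since $\rho_k\to0$, inequality (2.7) applies for all large $k$. Any number belongs to at most $1+2\log_2\Lambda$ of the intervals $[2^k/\Lambda,2^k\Lambda]$. The right members of (2.7) thus form a convergent series, and $\{n:D_n\ge d\}$ is thin.

For each $j\ge1$, remove finitely many octaves from $\{n:D_n\ge1/j\}$ so that its series (1.5) has sum at most $2^{-j}$. By subadditivity, the union $S_0$ of the remaining sets is thin. Outside $S_0$ we have $D_n\to0$. Now

$$\|u_n-u\|_\infty\le(D_n/n)^{1/2}+1/n,\tag{2.10}$$

$$|\operatorname{var}(u_n)-\operatorname{var}(u)|\le\|\dot u_n-\dot u\|_2\le D_n^{1/2}+\|\dot{\bar u}_n-\dot u\|_2.\tag{2.11}$$

The last term tends to zero, because the cell averages of an $L^2$ function converge to it in $L^2$.

### 2e. *An Iterated Logarithm*

PROPOSITION 2e. *For every $C$ satisfying (1.1) and every $a\in C(0)$, inequality (1.7) holds for infinitely many $n$.*

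*Proof.* Let $M$ be a large integer and $d=M^{-1/9}$. The $M$ intervals $[2^L,2^{24L}]$, with $L=32^r$ and $M\le r<2M$, are disjoint. Choose one with $\sigma(2^L,2^{24L})\le1/M$.

For $4L\le k<8L$, formula (2.4) gives

$$\rho_k\le4M^{-1/2}+K2^{-L/2}\le d/4.$$

Moreover $\Lambda=K_0M^{2/3}\le2^L$. So Proposition 2c applies to these $k$, and the intervals $[2^k/\Lambda,2^k\Lambda]$ lie in $[2^L,2^{24L}]$. They overlap at most $K\log M$ times. For one of these $k$, therefore,

$$\sigma(2^k/\Lambda,2^k\Lambda)\le\frac{K\log M}{ML}.$$

For large $M$, inequalities (2.7) and (1.6) then give

$$2^{-k}\operatorname{cap}\{n\in O_k:D_n\ge d\}\le\frac{K\log M}{M^{1/9}L}<\frac1{16L}\le2^{-k}\operatorname{cap}O_k.$$

Thus some $n\in O_k$ has $D_n<M^{-1/9}$. This $n$ tends to infinity with $M$, and $\log\log n\le KM$. The conclusion follows from (2.10).

## 3. EVERY THIN SET IS EXCEPTIONAL

### 3a. *Statement and a Lemma*

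A weighted statement will give both the converse of Proposition 2d and inequality (1.8). For a set $S$ of positive integers put

$$c_k=2^{-k}\operatorname{cap}(S\cap O_k).$$

By Section 1b, $c_k\le1$ and $c_k\to0$.

PROPOSITION 3a. *Let $H$ have infinite dimension and let $S$ be infinite. Let $(d_k)$ be a nonincreasing sequence in $]0,1]$ with*

$$2^kd_k\to\infty,\qquad\sum_kd_kc_k<\infty.\tag{3.1}$$

*Then there exist a multifunction $C$ with compact convex values, 1-Lipschitz for the Hausdorff distance, with $C(0)=\{0\}$, and a constant $c>0$ such that*

$$n\|u_n-u\|_\infty^2\ge c\,d_k\qquad\text{for all large } k\text{ and all } n\in S\cap O_k.\tag{3.2}$$

*If $d_k=1$ for every $k$, then in addition*

$$\liminf_{n\in S}\operatorname{var}(u_n)>\operatorname{var}(u).\tag{3.3}$$

The proof occupies Sections 3b to 3d. Capacity enters through the following lemma, in which one function $W$ resonates with all the meshes of a given set.

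LEMMA 3a. *Let $N\ge1$ be real and let $B$ be a nonempty set of integers in $[N,2N]$. There are smooth mappings $W$ and $Y_m$, $m\in B$, from $\mathbf R$ into $L^2(\mathbf R/\mathbf Z;\mathbf C)$, regarded as a real Hilbert space, such that for all $t$ and all $n,m\in B$,*

$$(W(t)|Y_m(t))=\cos2\pi mt,\qquad|W(t)|^2\le3\operatorname{cap}B,\tag{3.4}$$

$$|Y_m(t)|^2\le3,\qquad|\dot Y_m(t)|^2\le\pi^2N,\qquad|(\dot Y_n(t)|Y_m(t))|\le\pi.\tag{3.5}$$

*Proof.* Consider the smooth periodic function

$$g(s)=3-2\log|1-e^{-1/N}e^{2\pi is}|>1.$$

Its Fourier coefficients are $\hat g(0)=3$ and $\hat g(l)=e^{-|l|/N}/|l|$ for $l\ne0$. Put $q=g^{1/2}$ and $f_m(s)=q(s)e^{2\pi ims}$. For $n,m\in B$ the Hermitian product of $f_n$ and $f_m$ is real, and equals

$$\hat g(n-m)\ge\frac1{3(1+|n-m|)}.$$

Let $f$ be the point of least norm in the convex hull of the $f_m$. This is the usual construction of an equilibrium measure, and it gives

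$$|f|^2\ge\frac1{3\operatorname{cap}B},\qquad(f|f_m)\ge|f|^2.$$

With $\lambda_m=|f|^2/(f|f_m)\in\,]0,1]$, define

$$W(t)(s)=\frac{f(s-t)}{|f|^2},\qquad Y_m(t)(s)=\lambda_m\,q(s-t)\,e^{2\pi ims}.$$

Since $Y_m(t)(s)=\lambda_me^{2\pi imt}f_m(s-t)$ and the Hermitian product of $f$ and $f_m$ is real, (3.4) follows. Next, $|Y_m|^2\le\hat g(0)=3$ and

$$|\dot Y_m|^2\le\int_0^1q'^2\,ds\le\frac14\int_0^1g'^2\,ds=\frac{2\pi^2}{e^{2/N}-1}\le\pi^2N.$$

Finally, $qq'=g'/2$ gives $|(\dot Y_n|Y_m)|\le\pi|n-m|\,\hat g(n-m)\le\pi$.

### 3b. *Construction of the Moving Set*

It is enough to construct $C$ in one separable Hilbert space, with some finite Lipschitz ratio $L$. A homothety and an isometric embedding then give the proposition. We use

$$\mathbf Rb\oplus\bigoplus_{k\ge0}H_k,\qquad H_k=\mathbf R\oplus\mathbf C\oplus L^2(\mathbf R/\mathbf Z;\mathbf C),$$

where $b$ is a unit vector and all sums are orthogonal. Fix

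$$p=10^4,\qquad\eta=1/p,\qquad T=1/(10p),\qquad\beta=(\eta T/17)^{1/2}.$$

Cut each interval $[2^k,2^{k+1}[$ into $p$ equal half-open parts, numbered $j=0,\dots,p-1$. The nonempty intersections of $S$ with these parts will be called *bands*. Sort the bands into $5p$ classes according to $j$ and the residue of $k$ modulo 5. Cut $[0,1]$ into $5p$ *windows* of length $2T$, and assign one window to each class.

We describe the motion in one window $[s_0,s_0+2T]$. The bands of its class are denoted by $B_k$, where $k$ is the index of the octave. Put

$$N_k=2^k(1+j/p),\qquad A_k=d_k/N_k.$$

Then $B_k\subset[N_k,(1+\eta)N_k]$ and $\operatorname{cap}B_k\le N_kc_k$. For two bands of the class with $l>k$,

$$N_l\ge32N_k,\qquad A_l\le A_k/32.\tag{3.6}$$

Lemma 3a, applied to $B_k$ and $N_k$, provides mappings $W_k$ and $Y_m$, $m\in B_k$, with values in the last factor of $H_k$. In the first two factors put

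$$X_k(t)=\tfrac14\big(T^{1/2},\ N_k^{-1/2}e^{\pi iN_kt}\big).$$

On the window define

$$\dot u(t)=b+\beta^{-1}\sum_kA_k^{1/2}W_k(t),\tag{3.7}$$

$$z_m(t)=A_k\big(\tfrac12-\cos2\pi mt\big)b+A_k^{1/2}\big(X_k(t)+\beta Y_m(t)\big),\qquad m\in B_k.\tag{3.8}$$

The terms of the series (3.7) are orthogonal, and $A_k|W_k|^2\le3d_kc_k$. By (3.1) the series converges uniformly. Integrating from $u(0)=0$ through the successive windows gives a Lipschitz function $u$ on $[0,1]$.

Let $\chi(t)=1-|t-s_0-T|/T$, and put

$$y_m(t)=u(t)+\chi(t)z_m(t),\qquad C(t)=\overline{\operatorname{co}}\big(\{u(t)\}\cup\{y_m(t):m\in\textstyle\bigcup_kB_k\}\big).$$

By (3.5), $|z_m|\le KA_k^{1/2}$ and $|\dot z_m|\le K$ for $m\in B_k$. Hence the points $y_m(t)$ can accumulate only at $u(t)$, every infinite sequence of them tending to it, and $C(t)$ is compact. The functions $u$ and $y_m$ have a common Lipschitz ratio, which is also one for $C$. At both ends of each window, $C(t)=\{u(t)\}$. The pieces thus form a Lipschitz multifunction on $[0,1]$, with some ratio $L$.

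By (3.4), $(\dot u|z_m)=A_k/2>0$ for $m\in B_k$. So $u$ satisfies (1.2) and is the solution of the sweeping process.

### 3c. *Approximate Projections*

At the multiples of $1/n$, the component of $z_n$ along $b$ takes its least value. We show that this makes $y_n$ nearly a trajectory of the algorithm during the first half of the window.

LEMMA 3c. *Let $k$ be sufficiently large, $n\in B_k$ and $h=1/n$. Let $t$ be a multiple of $h$ with $[t-h,t]\subset[s_0,s_0+T]$, and put $V=n(y_n(t)-y_n(t-h))$. Then*

$$(V\,|\,y-y_n(t))\ge-6\eta A_k\qquad\text{for all } y\in C(t).\tag{3.9}$$

*Proof.* Write $A=A_k$ and $V=V'+V''$, where

$$V'=n\int_{t-h}^t\dot u\,ds,\qquad V''=\chi(t-h)\,n\big(z_n(t)-z_n(t-h)\big)+z_n(t)/T.$$

Since $t$ and $t-h$ are nodes, $V''$ is the sum of $-(A/2T)\,b$ and a vector of $H_k$.

Let $m\in B_l$. The component of $V''$ along $b$ contributes at most $AA_l/T$, in absolute value, to $(V''|z_m(t))$. For $V'$, replace $Y_m(t)$ by $Y_m(s)$ under the integral and use (3.4). This gives

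$$(V'|z_m(t))=A_l\big(\tfrac12-\cos2\pi mt+\kappa_m\big)+R_m,\qquad\kappa_m=n\int_{t-h}^t\cos2\pi ms\,ds,\tag{3.10}$$

where

$$|R_m|\le hA_l\sup|W_l|\,\sup|\dot Y_m|\le6h\,d_l\,c_l^{1/2}.$$

In each of the following cases, the size required of $k$ is independent of $n$, $m$, $l$ and $t$.

*Case $l<k$.* By (3.6), $|\kappa_m-\cos2\pi mt|\le\pi m/n\le1/5$ and $|R_m|\le6A_lN_l/n\le A_l/5$. Thus, for large $k$,

$$(V|z_m(t))\ge A_l\big(\tfrac12-\tfrac25-A/T\big)\ge0.$$

*Case $l>k$.* Here $A_l\le A/32$ and $hd_l\le A$. Since $c_l\to0$, for large $k$ we have

$$(V|z_m(t))\ge-\tfrac3{64}A-6Ac_l^{1/2}-A^2/T\ge-A/16.$$

*Case $l=k$.* Now $|R_m|\le6Ac_k^{1/2}$ and

$$|\kappa_m|\le\frac{|\sin(\pi m/n)|}{\pi m/n}\le\frac{|m-n|}m\le\eta.$$

The terms in $X_k$ contribute $A\xi$ to $(V''|z_m(t))$, where $\xi$ does not depend on $m$ and, for large $k$,

$$\xi=\frac1{16}\Big(\chi(t-h)\frac n{N_k}\Big(1-\cos\frac{\pi N_k}n\Big)+1+\frac1{N_kT}\Big)\le\frac14.$$

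By (3.5), $|(\dot Y_n(s)|Y_m(t))|\le\pi+\pi^2$ for $s\in[t-h,t]$. So the terms in $Y$ contribute, in absolute value, at most

$$\beta^2A(\pi+\pi^2+3/T)\le\eta A.$$

Altogether, for large $k$,

$$\big|(V|z_m(t))-A\big(\tfrac12-\cos2\pi mt+\xi\big)\big|\le3\eta A.\tag{3.11}$$

Taking $m=n$ in (3.11), where $\cos2\pi nt=1$, gives $(V|z_n(t))\le-A/8$. Consequently $(V\,|\,z-z_n(t))\ge0$ when $z=0$, and also when $z=z_m(t)$ with $l\ne k$. When $l=k$, inequality (3.11) gives

$$(V\,|\,z_m(t)-z_n(t))\ge A(1-\cos2\pi mt)-6\eta A\ge-6\eta A.$$

Multiplying by $\chi(t)\in[0,1]$ proves (3.9) for the points generating $C(t)$, hence for their closed convex hull.

### 3d. *Proof of Proposition 3a*

Let $n\in S\cap O_k$, with $k$ large, and work in the window of its class. There are finitely many classes, so Lemma 3c applies. Write $A=A_k$ and $\delta=u_n-y_n$. Let $t'$ and $t''$ be the first and last nodes in $[s_0,s_0+T]$, and regard $V$ as a step function on $[t',t'']$.

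We compare $u_n$ and $y_n$ by the monotonicity argument of [8, Sect. 2g]. Let $t$ be a node in $]t',t'']$. Since $y_n(t)\in C(t)$,

$$(u_n(t)-u_n(t-h)\,|\,\delta(t))\le0.$$

Combining this with (3.9) for $y=u_n(t)$ gives $(\delta(t)-\delta(t-h)\,|\,\delta(t))\le6\eta Ah$, that is,

$$|\delta(t)|^2-|\delta(t-h)|^2+|\delta(t)-\delta(t-h)|^2\le12\eta Ah.$$

Because $C(s_0)$ is a single point, $|\delta(t')|\le2Lh$. By (3.1), $h^2/A\to0$. Summation therefore gives, for large $k$,

$$|\delta(t'')|^2+h\int_{t'}^{t''}|\dot u_n-V|^2dt\le13\eta AT.\tag{3.12}$$

*The error.* The first coordinate of $X_k$ shows that

$$|y_n(t'')-u(t'')|\ge\tfrac14\chi(t'')(AT)^{1/2},$$

and $\chi(t'')\to1$. Since $(13\eta)^{1/2}<1/20$, inequality (3.12) yields, for large $k$,

$$|u_n(t'')-u(t'')|\ge\tfrac18(AT)^{1/2}.$$

As $nA\ge d_k$, this proves (3.2).

*The variation.* Suppose $d_k=1$, so that $A=1/N_k$. Let $P_k$ be the orthogonal projection onto the factor $\mathbf C$ of $H_k$. By (3.7), $P_ku=0$ on all of $[0,1]$. On the cell ending at $t$,

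$$|P_kV|=\frac n{4N_k}\big|\chi(t)-\chi(t-h)e^{-\pi iN_k/n}\big|\ge\frac{\chi(t)}4,$$

because $\cos(\pi N_k/n)\le0$. The integral of $\chi^2$ over $[s_0,s_0+T]$ is $T/3$, so $\int_{t'}^{t''}|P_kV|^2dt\ge T/49$ for large $k$. By (3.12),

$$\int_{t'}^{t''}|\dot u_n-V|^2dt\le26\eta T\le T/196.$$

Hence $\|P_k\dot u_n\|_2^2\ge T/196$.

Since $|\dot u_n|\le L$, we have $|\dot u_n|-|\dot u_n-P_k\dot u_n|\ge|P_k\dot u_n|^2/(2L)$ almost everywhere. Integrating,

$$\operatorname{var}(u_n)\ge\operatorname{var}(u_n-P_ku_n)+\frac T{392L}.$$

The functions $u_n-P_ku_n$ converge uniformly to $u$, because $P_ku=0$. Variation is lower semicontinuous under uniform convergence, and (3.3) follows.

### 3e. *The Criterion*

PROPOSITION 3e. *Let $H$ be a Hilbert space of infinite dimension and $S$ an infinite set of positive integers. The following are equivalent.*

(i) *$S$ is thin.*

(ii) *For some $C$ satisfying (1.1) and some initial value, $\liminf_{n\in S}n^{1/2}\|u_n-u\|_\infty>0$.*

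(iii) *For some such data, $\liminf_{n\in S}\|\dot u_n-\dot u\|_2>0$.*

(iv) *For some such data, $\liminf_{n\in S}\operatorname{var}(u_n)>\operatorname{var}(u)$.*

*If $S$ is thin, a single multifunction with compact convex values, 1-Lipschitz for the Hausdorff distance, realizes* (ii), (iii) *and* (iv).

*Proof.* If $S$ is thin, Proposition 3a with $d_k=1$ gives (ii) and (iv). The same example satisfies (iii), by (2.11).

Conversely, each of (ii), (iii), (iv) implies that all but finitely many elements of $S$ belong to the thin set $S_0$ of Proposition 2d. Hence $S$ is thin.

COROLLARY. *Let $H$ have infinite dimension and let $\gamma>1/2$. There is a multifunction with compact convex values in $H$, 1-Lipschitz for the Hausdorff distance, with $C(0)=\{0\}$, for which (1.8) holds.*

*Proof.* Let $S$ consist of all positive integers, and put $d_k=(\log(k+3))^{-2\gamma}$. By (1.6), $c_k\le2/(k+1)$, so (3.1) holds. For $n\in O_k$, the ratio of $\log(k+3)$ to $\log\log n$ tends to 1. Thus (3.2) gives (1.8).
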